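\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Mat}{\operatorname{Mat}_{s\times r}(\mathbb{F}_q)}
\newcommand{\y}{\boldsymbol{y}}

\begin{document}
\title{A Short Proof of Unique Decoding for\\ Hyperderivative Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hyperderivative Reed-Solomon (HRS) code records $s$ Taylor coefficients of a polynomial of degree less than $t$ at each of $r$ distinct points. Gu and Zhang proved that a Welch-Berlekamp algorithm corrects every error of NRT weight at most $e$ in $O(r^3s^3)$ field operations, provided that $2e\le rs-t$. In this paper, we give a simpler proof of their theorem. An error of weight $w$ can affect only $w$ of the decoder's linear equations, and the other equations can be solved outright. This one observation shows both that a solution exists and that every solution gives the message. No Hermite interpolation, construction of an error locator or comparison of two solutions is needed.
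\end{abstract}

\section{Introduction}

Let $\F$ be the field with $q$ elements, and let $p$ be its characteristic. A Reed-Solomon code encodes a polynomial $P\in\F[X]$ of degree less than $t$ by its values at distinct points $\alpha_1,\dots,\alpha_r$. The decoder of Welch and Berlekamp~\cite{WB}, in the form given by Gemmell and Sudan~\cite{GS}, solves a linear system for two polynomials $E$ and $N$ and returns $N/E$. To justify it, one must show that a solution exists and that every solution satisfies $N=PE$.

Hyperderivative Reed-Solomon (HRS) codes, also called univariate multiplicity codes, record $s$ Taylor coefficients at each point. They were introduced by Rosenbloom and Tsfasman~\cite{RT}, and they attain the Singleton bound in the Niederreiter-Rosenbloom-Tsfasman (NRT) metric~\cite{Nied,RT,Skr}. Gu and Zhang~\cite[Theorem~3.4]{GZ}, working with $s\le p$, proved that a Welch-Berlekamp algorithm for these codes corrects errors of NRT weight at most $e$ whenever $2e\le rs-t$. For existence, they interpolate the received word, build an error locator from the vanishing orders of the interpolated error, and check it against the equations. For uniqueness, they cross-multiply two solutions and expand the hyperderivatives of the result.

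Closely related decoders appeared earlier. Yu and Loeliger~\cite[Sections~4 and~5]{YL} decode polynomial remainder codes by means of the Chinese remainder theorem, gcd computations and an error factor polynomial. For the moduli $(X-\alpha_i)^s$, the degree of that polynomial is the NRT weight of the error. The shortest analysis we know is that of Kopparty~\cite[Section~3.1]{Kop}, who uses the same equations as~\cite{GZ} and measures errors by the number of corrupted columns. He credits the algorithm, and an analysis in the NRT metric, to Nielsen~\cite{Niel}, whose thesis we know through his account. Kopparty obtains a solution because there are more unknowns than equations, and then counts the roots of $N-PE$. His root count adapts directly to the NRT metric. His existence argument, however, applies to the system of~\cite{GZ} only when $2e=rs-t$ (see Remark~\ref{rem:count}). Thus the shortest proof of the full theorem that we can assemble from these sources has two parts: construct and verify a locator, then count roots.

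In this paper, we show that the first part can be dropped, because the root count already does its work. If the error has weight $w\le e$, the root count shows that $rs-w$ of the equations are together \emph{equivalent} to $N=PE$. Only $w$ equations are then left for the $e+1$ coefficients of $E$, so a nonzero solution exists. This proves the theorem of~\cite{GZ} for every $e$ with $2e\le rs-t$, and in every characteristic.

The theorem and the algorithm are not ours, and the tools are classical. The root count is the one in~\cite{Kop}, applied to the correct initial segments of the columns as in~\cite{RT,Skr} and~\cite[Lemma~3.1]{LGZ}. Comparing a dimension with the number of errors is the idea behind the error-correcting pairs of Pellikaan~\cite{Pel} and K\"otter~\cite{Kot} in the Hamming metric. Our contribution is the splitting of the NRT system that makes existence and uniqueness a single argument.

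Section~2 fixes the definitions. Section~3 states the algorithm, illustrates the splitting by an example, and proves the theorem.

\section{Preliminaries and Notation}

Throughout, $r,s,t$ are positive integers with $t\le rs$, and $\mathcal{A}=\{\alpha_1,\dots,\alpha_r\}$ consists of $r$ distinct elements of $\F$. We write $\mathcal{P}(d)$ for the space of polynomials over $\F$ of degree at most $d$, including zero.

\subsection{Hyperderivatives}

\begin{definition}
For $j\ge0$, the $j$-th \emph{hyperderivative} of $f=\sum_a f_aX^a\in\F[X]$ is
\[
\partial^{(j)}f=\sum_{a\ge j}\binom{a}{j}f_aX^{a-j}.
\]
\end{definition}

By the binomial theorem applied to $X=\alpha+(X-\alpha)$, the value $\partial^{(j)}f(\alpha)$ is the coefficient of $(X-\alpha)^j$ when $f$ is expanded in powers of $X-\alpha$. We use nothing else about hyperderivatives.

\subsection{The NRT Metric}

\begin{definition}
Let $A\in\Mat$, and let $m_i\in\{0,\dots,s\}$ be the number of consecutive zeros at the top of its $i$-th column. The \emph{NRT weight} of $A$ is
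\[
\omega_N(A)=\sum_{i=1}^r(s-m_i).
\]
The NRT distance between $A$ and $B$ is $\omega_N(A-B)$.
\end{definition}

\subsection{Hyperderivative Reed-Solomon Codes}

\begin{definition}
For $f\in\F[X]$, put
\[
EV_{\mathcal{A}}(f)=\bigl(\partial^{(j-1)}f(\alpha_i)\bigr)_{1\le j\le s,\ 1\le i\le r}\in\Mat ,
\]
with rows indexed by $j$ and columns by $i$. The \emph{HRS code} with parameters $\mathcal{A},s,t$ is the set of matrices $EV_{\mathcal{A}}(P)$ with $P\in\mathcal{P}(t-1)$.
\end{definition}

This is the code with all multipliers equal to $1$, for which the theorem of~\cite{GZ} is stated. Other nonzero multipliers can be divided out of the received word, since scaling entries by nonzero constants preserves NRT weights.

\section{The Welch-Berlekamp Algorithm for NRT HRS Codes}

Algorithm~\ref{alg} is the decoder of~\cite{GZ}. Given a received word $\y=(y_{j,i})\in\Mat$, it considers the $rs$ equations
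\begin{equation}\label{eq:sys}
\partial^{(\ell-1)}N(\alpha_i)=\sum_{j=1}^{\ell}y_{j,i}\,\partial^{(\ell-j)}E(\alpha_i),
\qquad 1\le \ell\le s,\quad 1\le i\le r.
\end{equation}
They are linear and homogeneous in the coefficients of $E$ and $N$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\mathcal{A}$, $s$, $t$, an integer $e\ge0$ with $2e\le rs-t$, and $\y\in\Mat$}
\KwOut{an element of $\mathcal{P}(t-1)$, or ``fail''}
Find $E\neq0$ of degree exactly $e$ and $N\in\mathcal{P}(e+t-1)$ satisfying~\eqref{eq:sys}.\;
If there is no such pair, or if $E\nmid N$, return ``fail''.\;
Put $Q=N/E$. Return $Q$ if $\omega_N(\y-EV_{\mathcal{A}}(Q))\le e$, and ``fail'' otherwise.\;
\caption{The Welch-Berlekamp decoder for HRS codes~\cite{GZ}}\label{alg}
\end{algorithm}

Put $Y_i=\sum_{j=1}^s y_{j,i}(X-\alpha_i)^{j-1}$. The two sides of~\eqref{eq:sys} are the coefficients of $(X-\alpha_i)^{\ell-1}$ in $N$ and in $Y_iE$. Hence, for $0\le m\le s$,
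\begin{equation}\label{eq:div}
\text{the first $m$ equations at $\alpha_i$ hold}\quad\Longleftrightarrow\quad (X-\alpha_i)^m\mid N-Y_iE .
\end{equation}

The whole argument can be seen in a small case.

\begin{example}
Take $q=2$, $\mathcal{A}=\{0,1\}$, $s=t=3$, $e=1$ and $P=X^2+1$. Let the bottom right entry of the codeword be corrupted:
\[
EV_{\mathcal{A}}(P)=\begin{pmatrix}1&0\\0&0\\1&1\end{pmatrix},\qquad
\y=\begin{pmatrix}1&0\\0&0\\1&0\end{pmatrix}.
\]
For $E=b_0+b_1X$ and $N=a_0+a_1X+a_2X^2+a_3X^3$, the system~\eqref{eq:sys} is
\[
a_0=b_0,\quad a_1=b_1,\quad a_2=b_0,\quad a_0+a_1+a_2+a_3=0,\quad a_1+a_3=0,\quad a_2+a_3=0.
\]
The first five equations do not involve the corrupted entry. They amount to $a_0=a_2=b_0$ and $a_1=a_3=b_1$, that is, to $N=PE$. The sixth becomes $b_0+b_1=0$, one equation in two unknowns. So $E=X+1$, and the decoder returns $N/E=X^2+1$.
\end{example}

We now treat the general case.

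\begin{lemma}\label{lem}
Let $P\in\mathcal{P}(t-1)$, and suppose that $w=\omega_N(\y-EV_{\mathcal{A}}(P))\le e$ and $2e\le rs-t$. Then Step~1 of Algorithm~\ref{alg} has a solution, and every solution satisfies $N=PE$.
\end{lemma}

\begin{proof}
Let $m_i$ be the number of consecutive correct entries at the top of column $i$ of $\y$. Thus $\sum_i m_i=rs-w$ and $Y_i\equiv P\pmod{(X-\alpha_i)^{m_i}}$. Call the first $m_i$ equations at each $\alpha_i$ \emph{clean}. By~\eqref{eq:div}, the clean equations together say that
\[
\prod_{i=1}^r(X-\alpha_i)^{m_i}\ \Big|\ N-PE .
\]
For $E\in\mathcal{P}(e)$ and $N\in\mathcal{P}(e+t-1)$ we have $\deg(N-PE)<e+t\le rs-w$, and $rs-w$ is the degree of the product. So the clean equations are equivalent to $N=PE$.

After substituting $N=PE$, there remain $w\le e$ homogeneous linear equations in the $e+1$ coefficients of $E$, and they have a solution $E\ne0$. Multiplying $E$ and $N=PE$ by $X^{e-\deg E}$ preserves~\eqref{eq:sys}, by~\eqref{eq:div}, and makes the degree of $E$ exactly $e$.
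\end{proof}

It remains to count operations in $\F$. Write $n=rs$. The coefficients of the system~\eqref{eq:sys} are the first $s$ Taylor coefficients at $\alpha_i$ of the polynomials $X^a$ with $a<e+t$ and $Y_iX^a$ with $a\le e$. Passing from $a$ to $a+1$ is a multiplication by $\alpha_i+(X-\alpha_i)$ and costs $O(s)$ operations at each point. So the system is formed in $O(n^2)$ operations. By scaling, we may require $E$ to be monic. This leaves $n$ equations in $2e+t\le n$ unknowns, for which Gaussian elimination takes $O(n^3)$ operations. Dividing $N$ by $E$ takes $O(n^2)$ operations, and so does computing $EV_{\mathcal{A}}(Q)$ from the Taylor coefficients of the $X^a$. We arrive at the theorem of Gu and Zhang, without the restriction $s\le p$.

\begin{theorem}\label{thm}
Let $\alpha_1,\dots,\alpha_r\in\F$ be distinct, and let $s,t\ge1$ and $e\ge0$ be integers with $2e\le rs-t$. If $P\in\mathcal{P}(t-1)$ and $\y\in\Mat$ satisfy
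\[
\omega_N(\y-EV_{\mathcal{A}}(P))\le e,
\]
then Algorithm~\ref{alg} returns $P$, whichever solution it selects in Step~1. The algorithm can be carried out in $O(r^3s^3)$ operations in $\F$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, Step~1 finds a pair, and this pair satisfies $N=PE$. Hence Step~2 does not fail and $Q=P$, which passes the test in Step~3 by hypothesis. The operations were counted above.
\end{proof}

\begin{remark}\label{rem:count}
It matters that the clean equations are solved before the unknowns are counted. The full homogeneous system has $rs$ equations and $2e+t+1$ unknowns, so counting them directly gives a nonzero solution only if $2e=rs-t$. For smaller $e$, Step~1 is in fact unsolvable for some $\y$. Take $\y=EV_{\mathcal{A}}(X^{e+t})$. By~\eqref{eq:div}, a solution would make $N-X^{e+t}E$ a multiple of $\prod_i(X-\alpha_i)^s$, although this polynomial has degree exactly $2e+t<rs$.
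\end{remark}

\section{Conclusion}

We have reproved that the Welch-Berlekamp algorithm decodes HRS codes from errors of NRT weight at most $e$, for each $e\le(rs-t)/2$, in $O(r^3s^3)$ field operations. The proof reads the NRT weight as the number of equations that involve a corrupted entry. After that, it needs only the bound on the number of roots of a polynomial and the fact that $e$ homogeneous linear equations in $e+1$ unknowns have a nonzero solution.

\end{document}
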